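# Weighted central paths as projections of ordinary central paths in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether weighted central paths in semidefinite programming come from logarithmic barrier problems once auxiliary variables are admitted. For a strictly feasible primal-dual pair we show that they do. Every well-defined feasible AHO, square root or Cholesky path is exactly the projection of the ordinary central path of an extended formulation of the problem of minimizing the duality gap. The formulation can be chosen strictly complementary if and only if the weighted path is analytic at $\mu=0$. More generally, for a strictly feasible problem whose objective has compact sublevel sets and is unbounded above, we characterize all curves that arise from central paths of extended formulations. We also show that a function on $(0,\infty)$ is an affine image of some semidefinite central path if and only if it is analytic, semialgebraic and $\mathcal O(1+\mu)$. The proofs give no bound on the size of the formulations.

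**Key words:** Semidefinite programming, weighted central path, logarithmic barrier, extended formulation, analyticity.

**AMS subject classification:** 90C51, 90C22, 14P10

## 1 Introduction

Throughout, $S^n$ is the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\mathrm{tr}(XY)$. Its positive semidefinite and positive definite elements form the cones $S^n_+$ and $S^n_{++}$, which induce the orders $\succeq$ and $\succ$. The symbols $\oplus$ and $\otimes$ stand for the block diagonal sum and the tensor (Kronecker) product. A function on an open interval is *Nash* if it is real analytic and semialgebraic.

Consider a strictly feasible pair of semidefinite programs

$$\text{minimize } C\bullet X\quad\text{subject to } \mathcal A(X)=b,\ X\succeq0,\tag{P}$$

$$\text{maximize } b^Ty\quad\text{subject to } \mathcal A^*(y)+S=C,\ S\succeq0.\tag{D}$$

The linear map $\mathcal A:S^n\to\mathbb R^m$ is assumed onto, so that $S$ determines $y$. For a weight $W\succ0$, the feasible weighted central path $(X(\mu),S(\mu))$ solves

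$$\mathcal A(X)=b,\qquad \mathcal A^*(y)+S=C,\qquad \Phi_j(X,S)=\mu W,\qquad X,S\succ0.\tag{1}$$

Here $\Phi_j$ is the AHO, square root or Cholesky symmetrization,

$$\Phi_1=\tfrac12(XS+SX),\qquad \Phi_2=X^{1/2}SX^{1/2},\qquad \Phi_3=L_X^TSL_X,$$

and $L_X$ is the lower Cholesky factor of $X$. We call the path *well defined* if (1) has exactly one solution for each $\mu>0$ and this solution is analytic in $\mu>0$. This is known in the following cases (see [11, 12] and [14, Proposition 2.1]):

- $j=1$ and $W\succ0$ is arbitrary;
- $j\in\{2,3\}$ and the condition number of $W$ is less than $3+2\sqrt2$;
- $j=3$ and $W$ is diagonal.

The choice $W=I$ gives the ordinary central path.

Much is known about these paths at $\mu=0$. Under strict complementarity, the central path [7] and the AHO paths [9, 12] are analytic there. The square root paths are analytic in $\sqrt\mu$, and they are not analytic in $\mu$ when $W$ has a nonzero off-diagonal block in the optimal partition [8]. Trnovská and Halická [14] proved the same for Cholesky paths, and showed that block diagonal weights make these paths analytic in $\mu$. Without strict complementarity, analyticity in a root of $\mu$ was established for the central path in [1] and for families of AHO paths in [10].

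A more basic matter has remained unclear. In linear programming a weighted path minimizes a weighted logarithmic barrier. For integer weights it is even an ordinary central path, obtained by repeating inequalities. Chua [3] found barriers for Cholesky paths with diagonal weights, but for general weights it is remarked in [14] that barrier problems appear not to exist. Central paths do depend on the description of the feasible set. Redundant inequalities can force them to pass near prescribed points [5], and Chua and Tunçel [4] studied how they transform under representations of homogeneous cones. This suggests the following question.

*Is a weighted central path the ordinary central path of another semidefinite description of the same problem, possibly with auxiliary variables?*

Here is a small example. Let the feasible matrices and the weight be

$$X=\begin{pmatrix}1&0\\0&x\end{pmatrix},\qquad S=\begin{pmatrix}s_1&s_2\\s_2&1\end{pmatrix},\qquad W=\begin{pmatrix}5&2\\2&4\end{pmatrix}.$$

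The square root and Cholesky paths are both $(x,s_1,s_2)=(4\mu,5\mu,\sqrt\mu)$. Introduce a variable $z$ with $z^2\le s_1$ and $s_2+z\ge0$. This excludes no feasible pair, since one may take $z=|s_2|$. Together with $z=\sqrt\mu$, the path minimizes

$$X\bullet S-2\mu\left[\,2\log x+\log(s_1-s_2^2)+\log(s_1-z^2)+\log(s_2+z)\right].$$

We prove that such a description exists for every well-defined path (1), with or without strict complementarity (Theorem 4.2). It can be chosen strictly complementary exactly when the path is analytic at $\mu=0$. Thus the $\sqrt\mu$ singularity found in [8, 14] is a failure of strict complementarity in a larger problem.

These statements follow from a characterization of the projected central paths of all descriptions of a problem satisfying Assumption 2.1 below (Theorem 4.1). We also obtain a converse to the known regularity results: every Nash function on $(0,\infty)$ that is $\mathcal O(1+\mu)$ is an affine image of a central path (Corollary 4.2). We know of no earlier exact realization theorem of this kind.

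The proofs rest on one observation. A curve $U(\mu)\succ0$ is a central path, parametrized by its objective value, when $U(\mu)\bullet U(\nu)^{-1}$ is an increasing affine function of $\mu$. We therefore append diagonal blocks to a given curve until this holds. Phase I, in Section 3, does so for curves with at most square root singularities, using sums of squares on the product of an algebraic curve with itself. Phase II, in Section 4, reduces arbitrary singularities to that case by Kronecker products.

## 2 Preliminaries

Let $\mathcal H\subset S^n$ be an affine subspace and $c$ an affine function on it. We study the problem

$$\text{minimize } c(V)\quad\text{subject to } V\in\mathcal K:=\mathcal H\cap S^n_+.\tag{Q}$$

**Assumption 2.1** *The set $\mathcal K$ contains a positive definite matrix, the sublevel sets of $c$ in $\mathcal K$ are compact, and $c(\mathcal K)=[0,\infty)$.*

The problem of minimizing the duality gap of (P) and (D) is of this kind; see Section 4.4. Under Assumption 2.1, $\mathcal K$ has a recession direction $D\succeq0$, which we normalize by $c(V+D)=c(V)+1$.

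The central point $U_\beta$ minimizes $c-\beta\log\det$ over $\mathcal H\cap S^n_{++}$. It is characterized by

$$V\bullet U_\beta^{-1}=n+\frac{c(V)-c(U_\beta)}{\beta}\qquad\text{for all }V\in\mathcal H.\tag{2}$$

It is standard that $U_\beta$ is Nash in $\beta>0$, and that $c(U_\beta)$ has positive derivative and tends to $0$ as $\beta\to0$. Also $c(U_\beta)\to\infty$ as $\beta\to\infty$, because (2) gives $D\bullet U_\beta^{-1}=1/\beta$. Hence the central path is a Nash function of its objective value $\mu\in(0,\infty)$.

Problem (Q) is *strictly complementary* if there are an optimal $U^*$ and a matrix $S^*\succeq0$ such that $c(V)=V\bullet S^*$ on $\mathcal H$ and $U^*+S^*\succ0$.

A *lift* of (Q) is a problem of the same form, with data $\hat{\mathcal H}\subset S^N$, $\hat{\mathcal K}$, $\hat c$ satisfying Assumption 2.1, together with an affine map $\Pi$ such that

$$\Pi(\hat{\mathcal K})=\mathcal K,\qquad \hat c=c\circ\Pi.$$

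Thus a lift represents the whole feasible set and keeps the objective. It *generates* a curve $U(\mu)$ if, for every $\mu>0$, $\Pi$ maps its central point of objective value $\mu$ to $U(\mu)$.

We use two published results.

**Proposition 2.1** (Halická [7]) *If (Q) satisfies Assumption 2.1 and is strictly complementary, then $U_\beta$ and $\beta U_\beta^{-1}$ extend analytically to $\beta=0$.*

A *real point* of a real algebra is an algebra homomorphism onto $\mathbb R$.

**Proposition 2.2** (Schmüdgen [13]) *Let $B$ be a finitely generated commutative real algebra and $g_1,\dots,g_l\in B$, where $l\ge0$. Suppose that the set of real points at which all $g_i\ge0$ is compact. Then every element of $B$ that is positive on this set is a finite sum of terms $g_1^{\epsilon_1}\cdots g_l^{\epsilon_l}h^2$ with $h\in B$ and $\epsilon_i\in\{0,1\}$.*

A *block* is a Nash map $Z$ from an open interval to some $S^k_{++}$. Its *kernel* is

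$$T_Z(t,s)=Z(t)\bullet Z(s)^{-1}.$$

For a scalar, vector or matrix function $f$ we write $\Delta f=f(t)-f(s)$.

**Lemma 2.1** *Let $d_1,d_2$ be positive Nash functions.*

*(a) $T_{Y\oplus Z}=T_Y+T_Z$ and $T_{Y\otimes Z}=T_YT_Z$. A constant congruence does not change a kernel.*

*(b) For every Nash function $f$ there is a block with kernel*

$$T_{d_1}+T_{d_2}+\frac{d_1(t)}{d_2(s)}(\Delta f)^2.$$

*(c) If $u,v$ are Nash maps into $\mathbb R^k$ with $u^Tv\equiv0$, there is a block with kernel*

$$T_{d_1}+T_{d_2}+k+d_1(t)|\Delta u|^2+\frac{|\Delta v|^2}{d_2(s)}+\frac{d_1(t)}{d_2(s)}\big(u(t)^Tv(s)\big)^2.$$

*(d) If $X$ is a principal submatrix of a block $Y$, there is a block $Z$ with $T_X+T_Z=2T_Y$.*

*In (b)–(d) the entries of the new block are rational expressions in the given functions.*

*Proof.* Part (a) is immediate. If $Z=G\,\mathrm{diag}(e_i)\,G^T$, then

$$T_Z=\sum_{i,j}\frac{e_j(t)}{e_i(s)}\big[G(s)^{-1}G(t)\big]_{ij}^2.$$

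For (b), take the diagonal $(d_1,d_2)$ and $G=\begin{pmatrix}1&0\\f&1\end{pmatrix}$. For (c), take the diagonal $(d_1,1,\dots,1,d_2)$ and

$$G=\begin{pmatrix}1&0&0\\u&I&0\\0&-v^T&1\end{pmatrix},\qquad\text{so that}\qquad G(s)^{-1}G(t)=\begin{pmatrix}1&0&0\\\Delta u&I&0\\u(t)^Tv(s)&-\Delta v^T&1\end{pmatrix}.$$

For (d), we may assume that $X$ is a proper leading submatrix, with Schur complement $Y'$. For a suitable $B$ we then have $Y=Y_1$, where

$$Y_\lambda=\begin{pmatrix}I&0\\\lambda B&I\end{pmatrix}(X\oplus Y')\begin{pmatrix}I&\lambda B^T\\0&I\end{pmatrix}.$$

Since $T_{Y_\lambda}=T_X+T_{Y'}+\lambda^2\,\mathrm{tr}\big(Y'(s)^{-1}\Delta B\,X(t)\,\Delta B^T\big)$, the block $Z=Y'\oplus Y_{\sqrt2}$ has the required kernel. ■

## 3 Phase I: curves with square root singularities

### 3.1 A cone of kernels

In this section we work on the interval $(0,1)$ and fix $q\in\{1,2\}$. Let $\mathcal B$ be the ring of Nash functions on $(0,1)$ that are analytic in $t^{1/q}$ at $t=0$ and in $\sqrt{1-t}$ at $t=1$. These two functions, and $t-t_0$ at an interior point $t_0$, are called the *local variables*. Blocks on $(0,1)$ are understood to have entries in the quotient field of $\mathcal B$.

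Let $\mathcal C$ be the set of functions $K(t,s)$ for which

$$NK+\ell_0\frac{1-t}{1-s}+\ell_1\frac ts$$

is the kernel of a block, for some integers $N>0$, $\ell_0$, $\ell_1$. By Lemma 2.1(a), $\mathcal C$ is closed under sums and positive rational multiples. Our aim is to show that $-T_X\in\mathcal C$ for a given block $X$.

Put $\omega(t)=t(1-t)$ and $\kappa=1/\omega(s)$. For a block $X$ of order $n$ let $X^\sharp=\omega X^{-1}$. Expanding $\Delta X\bullet\Delta X^\sharp$ gives

$$T_X+T_{X^\sharp}=n\Big(\frac ts+\frac{1-t}{1-s}\Big)-\kappa\big(\Delta X\bullet\Delta X^\sharp+n(\Delta t)^2\big).\tag{3}$$

Let $z_1=\sqrt{1-t}$. Let $z_2=\sqrt t$ if $q=2$, and $z_2=z_1$ if $q=1$. Define

$$w_*=\sum_{l=1}^2\big(1+z_l(t)z_l(s)\big)(\Delta z_l)^2.$$

**Lemma 3.1** *The set $\mathcal C$ contains $-1$, $-T_\omega$ and $-\kappa w_*$. It contains $(\Delta f)^2$ and $\kappa(\Delta f)^2$ for every $f\in\mathcal B$.*

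*Proof.* By Lemma 2.1(b), $T'=1+T_\omega+2\kappa(\Delta t)^2$ is a kernel. Identity (3) for $X=1$ shows that

$$1+T_\omega+T'=2\Big(\frac ts+\frac{1-t}{1-s}\Big).$$

Hence $-1,-T_\omega\in\mathcal C$. The last assertion now follows from Lemma 2.1(b) with $d_1=1$ and $d_2\in\{1,\omega\}$.

For $z=z_l$ we have $z^\sharp=z-z^3$ and $(\Delta t)^2=(\Delta(z^2))^2$. Therefore

$$\Delta z\,\Delta z^\sharp+(\Delta t)^2=\big(1+z(t)z(s)\big)(\Delta z)^2,$$

and (3) gives $-\kappa w_*\in\mathcal C$. ■

### 3.2 Choice of an algebra of functions

For a subalgebra $A\subset\mathcal B$, we identify $R=A\otimes_{\mathbb R}A$ with the algebra of finite sums $\sum f_i(t)g_i(s)$, where $f_i,g_i\in A$. Let $J\subset R$ be the ideal of functions vanishing for $t=s$. It is generated by the $\Delta f$, as $f$ runs through generators of $A$.

**Lemma 3.2** *Every finite subset of $\mathcal B$ lies in a subalgebra $A\subset\mathcal B$ that contains $z_1,z_2$ and has the following properties.*

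*(a) $A=\mathbb R[\xi_0,\dots,\xi_k]$, where $\sum\xi_i^2=1$ and $\xi_0$ is a nonzero constant.*

*(b) There is $\pi\in A$, positive on $(0,1)$, such that $\omega/\pi\in A$ and the real points of $A$ with $\pi\ge0$ are exactly the evaluations at points of $[0,1]$.*

*(c) There is $e\in R$, positive on $[0,1]^2$, such that $eJ\subset R\,\Delta z_1+R\,\Delta z_2$.*

*Proof.* Let $f_1,\dots,f_l$ be the given functions together with $z_1,z_2$. For large $M$, the function $f_0=(M-\sum_{i\ge1}f_i^2)^{1/2}$ lies in $\mathcal B$. The domain $A_0=\mathbb R[f_0,\dots,f_l]$ contains $t$, and its quotient field is finite over $\mathbb R(t)$. Its integral closure $A_1$ is therefore the coordinate ring of a nonsingular affine curve. Elements of $A_1$ are meromorphic in the local variables, and they are bounded because they are integral over $A_0$. Hence $A_1\subset\mathcal B$.

Since $\sum_{i\ge0}f_i^2=M$ and $A_1$ is integral over $A_0$, the set $\mathcal V$ of real points of $A_1$ is compact. It is thus a finite disjoint union of smooth circles. Evaluation maps $[0,1]$ continuously and injectively onto a closed arc $\Gamma\subset\mathcal V$.

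Choose a smooth function on $\mathcal V$ that is positive inside $\Gamma$, negative outside $\Gamma$, and has simple zeros at the two endpoints. Approximate it in the $C^1$ norm by an element of $A_1$, and subtract a small affine function of $t$ to restore the two zeros. The result is an element $\pi\in A_1$ with the same signs and the same simple zeros.

As $\omega$ vanishes at both endpoints, $\omega/\pi$ belongs to the local ring of $A_1$ at every point of $\mathcal V$. Consequently $A=A_1[\omega/\pi]$ is contained in $\mathcal B$. It has the same real points as $A_1$ and the same local rings at these points. This proves (b).

Let $x$ be a vector of generators of $A$. By Proposition 2.2, for large $M'$ we have $M'-|x|^2=|g|^2$ with a vector $g$ over $A$. Then $\xi=(1,x,g)/\sqrt{M'+1}$ satisfies (a).

For (c), let $t_0\in[0,1]$ and let $\mathfrak m\subset A$ be the corresponding maximal ideal. One of the functions $z_l-z_l(t_0)$ has a simple zero in the local variable at $t_0$. It is then not in $\mathfrak m^2$, so it spans the one-dimensional space $\mathfrak m/\mathfrak m^2$.

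Let $\mathfrak n\subset R$ be the maximal ideal of $(t_0,t_0)$. The standard identification of $J/J^2$ with the module of differentials of $A$ gives $J/\mathfrak nJ\cong\mathfrak m/\mathfrak m^2$, with $\Delta f\mapsto f-f(t_0)$. By Nakayama's lemma, $\Delta z_l$ generates $J$ locally at $(t_0,t_0)$. At a point of $[0,1]^2$ off the diagonal, $\Delta z_1$ is a local unit.

Hence the ideal $\{e\in R: eJ\subset R\,\Delta z_1+R\,\Delta z_2\}$ has no zero in $[0,1]^2$. The sum of the squares of its generators is the required $e$. ■

### 3.3 Absorption of error terms

Fix such an algebra and put

$$w=|\Delta\xi|^2,\qquad\theta=(1+\kappa)w.$$

By Lemma 3.1, $\theta\in\mathcal C$. Lemma 2.1(c) produces an arbitrary square $p^2$ with $p\in J$, but only together with error terms. We show that the single function $\theta$ controls all of them. The use of such an order unit for the square of an ideal is in the spirit of [2].

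**Lemma 3.3** *Let $p\in J$ and let $\varepsilon>0$ be rational.*

*(a) $\kappa p^2+\varepsilon\theta\in\mathcal C$.*

*(b) For each $K\in J^2$ there is a positive integer $M$ with $\kappa K+M\theta\in\mathcal C$.*

*(c) If $\pi_1,\pi_2\in\{1,\pi\}$, then $\kappa\,\pi_1(t)\pi_2(s)\,p^2+\varepsilon\theta\in\mathcal C$.*

*Proof.* (a) Let $F_d$ be the linear span of the coordinates of $\xi^{\otimes d}$. Since $\xi_0$ is constant, these spaces increase with $d$ and exhaust $A$. With $\eta=\xi(t)^T\xi(s)$, put

$$w_d=|\Delta(\xi^{\otimes d})|^2=2(1-\eta^d),\qquad\theta_d=(1+\kappa)w_d\in\mathcal C.$$

Let $v$ be a vector over $F_d$. For a large integer $M$, the function $Mw_d-|\Delta v|^2$ is a positive semidefinite quadratic form in $\Delta(\xi^{\otimes d})$, and hence a sum of squares $(\Delta f)^2$. By Lemma 3.1,

$$M\theta_d-|\Delta v|^2\in\mathcal C,\qquad M\theta_d-\kappa|\Delta v|^2\in\mathcal C.\tag{4}$$

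Every $p\in J\cap(F_d\otimes F_d)$ can be written as $u(t)^Tv(s)$, where $u,v$ are vectors over $F_d$ with $u^Tv\equiv0$. Apply Lemma 2.1(c) to $\sqrt N u$ and $\sqrt N v$, with $d_1=1$ and $d_2\in\{1,\omega\}$. Remove the error terms by (4) and Lemma 3.1. This gives

$$N^2p^2/d_2(s)+2NM\theta_d\in\mathcal C,$$

with $M$ independent of the positive integer $N$. Taking $N$ large, we obtain for every rational $\varepsilon>0$

$$p^2+\varepsilon\theta_d\in\mathcal C,\qquad\kappa p^2+\varepsilon\theta_d\in\mathcal C.\tag{5}$$

Next, the identity $d(1-\eta)-(1-\eta^d)=(1-\eta)\sum_{j=1}^{d-1}(1-\eta^j)$ says that

$$d\,w-w_d=\tfrac12\,w\sum_{j=1}^{d-1}w_j.$$

The right side is a sum of squares of products $\Delta f\,\Delta g$ with $f\in F_1$ and $g\in F_{d-1}$. These products lie in $J\cap(F_d\otimes F_d)$. Hence (5) gives $(d\,\theta-\theta_d)+\frac12\theta_d\in\mathcal C$, that is,

$$2d\,\theta-\theta_d\in\mathcal C.$$

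Together with (5), this proves (a).

(b) By polarization, $K=\sum_ih_i(\Delta f_i)^2$ with $h_i\in R$ and $f_i\in F_1$. The real points of $R$ form a compact set. By Proposition 2.2, each $M_1+h_i$ is a sum of squares in $R$ when $M_1$ is large. For a large integer $M_2$, the function $M_2w-M_1\sum(\Delta f_i)^2$ is a sum of squares $(\Delta f)^2$. Thus $K+M_2w$ is a sum of squares of elements of $J$.

By (a), $\kappa K+M_2\kappa w+\theta\in\mathcal C$. Adding $M_2w\in\mathcal C$ proves (b).

(c) Write $p=u(t)^Tv(s)$ as before. Apply Lemma 2.1(c) to $\sqrt Nu$ and $\sqrt Nv$, with $d_1=\pi_1$ and $d_2=\omega/\pi_2$. After removing the constant, we get

$$T_{d_1}+T_{d_2}+N\kappa\Big[\omega(s)\pi_1(t)|\Delta u|^2+\pi_2(s)|\Delta v|^2\Big]+N^2\kappa\,\pi_1(t)\pi_2(s)p^2\in\mathcal C.$$

The bracket lies in $J^2$, so (b) applies to its negative. Both $d_i$ and $d_i^\sharp$ lie in $A$ by Lemma 3.2(b). Hence (3) and (b) give $M\theta-T_{d_i}\in\mathcal C$ for large $M$. It follows that

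$$N^2\kappa\,\pi_1(t)\pi_2(s)p^2+(N+2)M\theta\in\mathcal C,$$

with $M$ independent of $N$. Divide by $N^2$ and take $N$ large. ■

### 3.4 Completion of blocks in phase I

**Proposition 3.1** *Let $q\in\{1,2\}$. Let $X$ be a block on $(0,\infty)$ that is meromorphic in $\mu^{1/q}$ at $0$ and in $\mu^{-1/2}$ at $\infty$. Suppose that $X$ and $\mu X^{-1}$ are $\mathcal O(1+\mu)$ on $(0,\infty)$. Then there are a block $Z$, meromorphic in $\mu^{1/q}$ at $0$, and integers $\ell_0,\ell_1$ such that*

$$T_{X\oplus Z}(\mu,\nu)=\ell_0+\ell_1\frac\mu\nu.$$

*Proof.* Put $t=\mu/(1+\mu)$, $s=\nu/(1+\nu)$ and $\bar X(t)=(1-t)X(\mu)$. The entries of $\bar X$ and of $\bar X^\sharp=(1-t)\mu X^{-1}$ are bounded and meromorphic in the local variables, so they lie in $\mathcal B$. Choose an algebra $A$ containing them as in Lemma 3.2.

Scale $e$ so that $e^2>2$ on $[0,1]^2$. Write $e\,\Delta\xi_i=g_i\Delta z_1+h_i\Delta z_2$ with $g_i,h_i\in R$, and put $E=\sum(g_i^2+h_i^2)$. Lagrange's identity gives

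$$\begin{aligned}Mw_*-(1+\omega(s))w={}&\sum_{l=1}^2\Big[M\big(1+z_l(t)z_l(s)\big)-E\Big](\Delta z_l)^2\\&+\sum_i(g_i\Delta z_2-h_i\Delta z_1)^2+\Big[e^2-1-\omega(s)\Big]w.\end{aligned}$$

For a large integer $M$, all square brackets are positive on $[0,1]^2$. By Lemma 3.2(b), this square is the set of real points of $R$ at which $\pi(t)\ge0$ and $\pi(s)\ge0$. Proposition 2.2 therefore writes the right side as a finite sum of terms $\pi_1(t)\pi_2(s)p^2$, with $p\in J$ and $\pi_1,\pi_2\in\{1,\pi\}$.

Multiply by $\kappa$ and apply Lemma 3.3(c). Since $\kappa(1+\omega(s))w=\theta$, we obtain

$$M\kappa w_*-\theta+\tfrac12\theta\in\mathcal C.$$

By Lemma 3.1, $-\kappa w_*\in\mathcal C$, and so $-\theta\in\mathcal C$. Lemma 3.3(b) now shows that $\kappa J^2\subset\mathcal C$. Then (3) yields $-T_{\bar X}\in\mathcal C$.

This means that

$$NT_{\bar X}+T_{\bar Z}=\ell_0\frac{1-t}{1-s}+\ell_1\frac ts$$

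for some block $\bar Z$ and some $N\ge1$. Absorb $N-1$ copies of $\bar X$ into $\bar Z$ and set $Z=\bar Z/(1-t)$. Multiplying the last identity by $(1-s)/(1-t)$ gives the claim. ■

## 4 Phase II: curves with arbitrary singularities

### 4.1 Normalized matrices

A block $X$ on $(0,\infty)$ is called *moderate* if, for some constant $\gamma$,

$$X(\mu)\preceq\gamma\Big(1+\frac\mu\nu\Big)X(\nu)\qquad\text{for all }\mu,\nu>0.\tag{6}$$

**Lemma 4.1** *Let $X$ be moderate. After a constant congruence, $X=\Lambda\tilde X\Lambda$, where $\Lambda=\mathrm{diag}(X_{ii}^{1/2})$ and $\tilde X\succeq\epsilon I$ on $(0,\infty)$ for some $\epsilon>0$. Each $X_{ii}$ is of exact order $\mu^{a_i}$ at $0$ and $\mu^{a_i'}$ at $\infty$, with rational $a_i,a_i'\in[0,1]$.*

*Proof.* For $v\ne0$, the function $v^TXv$ has Puiseux expansions at $0$ and $\infty$. Let $a(v)$ and $a'(v)$ be the leading exponents. They lie in $[0,1]$ by (6), applied with one argument equal to $1$.

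Together with the zero vector, the sets $\{a(v)\ge\alpha\}$ and $\{a'(v)\le\alpha\}$ form two flags of subspaces. Any two flags admit a basis such that each of their subspaces is spanned by basis vectors. We use such a basis.

The matrix $\tilde X$ is bounded and semialgebraic, so it has a limit $\tilde X_0\succeq0$ at $0$. From $X(2\mu)\preceq3\gamma X(\mu)$ we get

$$G\tilde X_0G\preceq3\gamma\tilde X_0,\qquad G=\mathrm{diag}(2^{a_i/2}).$$

Hence the null space of $\tilde X_0$ is invariant under $G$. If it is nonzero, it contains a vector $v\ne0$ supported on indices with a common value $a_i=\alpha$. On these indices write $X_{ii}\sim c_i\mu^\alpha$ and put $\bar v_i=v_i/\sqrt{c_i}$, with $\bar v_i=0$ elsewhere. Then

$$\mu^{-\alpha}\bar v^TX\bar v\to v^T\tilde X_0v=0.$$

So $a(\bar v)>\alpha$, contrary to the choice of basis. Thus $\tilde X_0\succ0$. The same argument applies at $\infty$, and the uniform bound follows by continuity. ■

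### 4.2 Completion of blocks in phase II

**Proposition 4.1** *Let $X$ be a moderate block. There are a block $Z$ and a positive function $\beta$ such that*

$$T_{X\oplus Z}(\mu,\nu)=N+\frac{\mu-\nu}{\beta(\nu)},\tag{7}$$

*where $N$ is the order of $X\oplus Z$. More precisely:*

*(a) One can take $\beta(\nu)=\nu/\ell$ with a constant $\ell>0$.*

*(b) If $X$ extends analytically to $0$, one can instead take $Z$ meromorphic at $0$ and $\beta$ analytic at $0$, with $\beta(0)=0<\beta'(0)$.*

*Proof.* Put $\delta=0$ in case (a) and $\delta=1$ in case (b). By Lemma 2.1(a), we may assume that $X$ is as in Lemma 4.1. Choose an integer $h\ge2$ such that $X$ is meromorphic in $\mu^{1/h}$ at $0$ and in $\mu^{-1/h}$ at $\infty$. Then $ha_i$ and $ha_i'$ are integers. Let

$$\sigma=(\mu+\delta)^{1/h},\qquad\tau=\sqrt\sigma.$$

*Step 1: factorization.* For $j=2,\dots,h$, let $\Lambda_j$ be the diagonal matrix with $i$th entry $\tau^{\alpha}(1+\tau)^{\alpha'-\alpha}$. Here $\alpha=1$ if $ha_i\ge j$ and $\alpha=0$ otherwise, and $\alpha'$ is defined in the same way from $a_i'$. Put $\Lambda_1=\Lambda(\Lambda_2\cdots\Lambda_h)^{-1}$. At either end of the interval, each diagonal entry of $\Lambda_1^2$ is of exact order $1$ or $\sigma-\delta$. In case (b) this uses $a_i\in\{0,1\}$.

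Let $H\succ0$ have diagonal entries $1$ and off-diagonal entries $1-\varepsilon$. Obtain $\tilde X_1$ from $\tilde X$ by multiplying its off-diagonal entries by $(1-\varepsilon)^{1-h}$. For small $\varepsilon>0$, the matrix $\tilde X_1$ is bounded and uniformly positive definite. Define

$$X_1=\Lambda_1\tilde X_1\Lambda_1,\qquad X_j=\Lambda_jH\Lambda_j\quad(j=2,\dots,h).$$

Then $X$ is the entrywise product of $X_1,\dots,X_h$.

For $j\ge2$, regard $X_j$ as a function of $\sigma$ on all of $(0,\infty)$. It satisfies the hypotheses of Proposition 3.1 with $q=2$. The block $X_1$, as a function of $\sigma-\delta\in(0,\infty)$, satisfies them with $q=2-\delta$. Indeed, the growth bounds follow from the orders of $\Lambda_1$. Meromorphy follows because each entry of $X_1$ is an entry of $X$ divided by a rational function of $\tau$.

Let $Y_j=X_j\oplus Z_j$ be the resulting completions, and put

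$$r=\frac{\sigma(\mu)}{\sigma(\nu)},\qquad g_\zeta=\frac{\sigma(\nu)}{\sigma(\nu)-\zeta}\quad(\zeta\in\{0,\delta\}).$$

Thus $g_0=1$, and

$$T_{\sigma-\zeta}=1+g_\zeta(r-1).\tag{8}$$

For $j\ge2$, $T_{Y_j}$ is an integer combination of $1$ and $r$. The kernel $T_{Y_1}$ is an integer combination of $1$ and $g_\delta(r-1)$.

The entrywise product $X$ is a principal submatrix of $Y_1\otimes\dots\otimes Y_h$. By Lemma 2.1(a) and (d), there is a block $Z'$ with

$$T_{X\oplus Z'}=\text{const}+P_1(r)+g_\delta P_2(r),\tag{9}$$

where $P_1,P_2$ are integer polynomials of degree at most $h$ that vanish at $r=1$.

*Step 2: removal of the intermediate powers.* For $1\le j\le h-1$ and $c_j\ge0$, apply Lemma 2.1(b) with $d_1=\sigma^{j-1}$, $d_2=\sigma^j(\sigma-\zeta)$ and $f=\sqrt{c_j}\,\sigma$. This gives the kernel

$$r^{j-1}+r^j+g_\zeta r^j(r-1)+c_j\,g_\zeta\,r^{j-1}(r-1)^2.\tag{10}$$

Append two families of these blocks, one with $\zeta=0$ and one with $\zeta=\delta$. Their constants $c_j$ will be chosen separately. The terms of (10) without $c_j$ preserve the form (9), so we include them in the constant, $P_1$ and $P_2$.

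Each $P_i$ is an integer combination of $r-1$ and the polynomials $r^{j-1}(r-1)^2$, $1\le j\le h-1$. Moreover,

$$r^h-1=h(r-1)+\sum_{j=1}^{h-1}(h-j)\,r^{j-1}(r-1)^2,$$

and here every coefficient is positive. For a large integer $M$, both $M(r^h-1)-P_1$ and $M(r^h-1)-P_2$ are therefore combinations of this kind with nonnegative integer coefficients. We realize them by choosing the constants in (10) and appending copies of the scalar blocks (8).

The total kernel becomes

$$\text{const}+M(1+g_\delta)(r^h-1)=\text{const}+M(1+g_\delta)\frac{\mu-\nu}{\nu+\delta}.$$

Setting $\mu=\nu$ shows that the constant is the order $N$. For $\delta=0$ we obtain (7) with $\beta=\nu/(2M)$. For $\delta=1$ we obtain it with

$$\beta(\nu)=\frac{(\nu+1)(\sigma(\nu)-1)}{M(2\sigma(\nu)-1)},$$

which is analytic and has a simple zero at $0$. In this case $\sigma-1$ is an analytic coordinate at $\mu=0$, so every block used is meromorphic there. ■

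### 4.3 The central paths of lifts

**Theorem 4.1** *Let (Q) satisfy Assumption 2.1, and let $U(\mu)\in\mathcal H\cap S^n_{++}$ satisfy $c(U(\mu))=\mu$ for all $\mu>0$. Then $U$ is generated by a lift of (Q) if and only if $U$ is Nash and there is a constant $\gamma$ such that*

$$V\preceq\gamma\,U(\mu)\qquad\text{whenever }V\in\mathcal K\text{ and }c(V)=\mu>0.\tag{11}$$

*If these conditions hold, then:*

*(a) There is a generating lift whose barrier parameter is a constant multiple of $\mu$.*

*(b) There is a strictly complementary generating lift if and only if $U$ extends analytically to $\mu=0$.*

The lifts in (a) and (b) need not be the same.

*Proof. Necessity.* A generated curve is Nash by Section 2. Let the lift have order $N$, and let $\hat U$ be its central point of objective value $\mu$. Given $V$ as in (11), choose $\hat V\in\hat{\mathcal K}$ with $\Pi\hat V=V$. By (2), $\hat V\bullet\hat U^{-1}=N$, so $\hat V\preceq N\hat U$. Hence $\hat U+(\hat U-\hat V)/N\in\hat{\mathcal K}$. Its image under $\Pi$ is positive semidefinite, which is (11) with $\gamma=N+1$.

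*Sufficiency and (a).* Let $V^*$ be optimal for (Q). Apply (11) at level $\nu$ to

$$U(\mu)+(\nu-\mu)D\quad\text{if }\mu\le\nu,\qquad\frac\nu\mu U(\mu)+\Big(1-\frac\nu\mu\Big)V^*\quad\text{if }\mu\ge\nu.$$

This shows that $U$ is moderate. Take $Z$ from Proposition 4.1 and an integer $k\ge\max\{\gamma,2\}$. Let $\hat U$ be the direct sum of $k$ copies of $U$ followed by $k$ copies of $Z$. After renaming $kN$ and $\beta/k$ as $N$ and $\beta$, its kernel is again given by (7).

Let $\hat{\mathcal H}$ be the affine space of matrices $\hat V=V\oplus V'$, with $V\in\mathcal H$ and $V'\in S^{N-n}$, such that

$$\hat V\bullet\hat U(\nu)^{-1}=N+\frac{c(V)-\nu}{\beta(\nu)}\qquad\text{for all }\nu>0.\tag{12}$$

Put $\Pi\hat V=V$ and $\hat c=c\circ\Pi$. By (7), $\hat{\mathcal H}$ contains every $\hat U(\mu)$. Equation (12) at $\nu=1$ shows that the sublevel sets of $\hat c$ in $\hat{\mathcal K}$ are compact. Also $\Pi(\hat{\mathcal K})\subset\mathcal K$, so Assumption 2.1 holds. Comparing (12) with (2), we see that $\hat U(\nu)$ is the central point with barrier parameter $\beta(\nu)$.

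It remains to show that $\Pi$ maps $\hat{\mathcal K}$ onto $\mathcal K$. Let $V\in\mathcal K$ with $c(V)=\mu>0$. In $\hat U(\mu)$, replace the first copy of $U(\mu)$ by $V$, and each of the other $k-1$ copies by

$$\frac{kU(\mu)-V}{k-1}.$$

This matrix is positive semidefinite by (11). The sum of the $k$ copies has not changed, so (12) still holds, and $V\in\Pi(\hat{\mathcal K})$. A point of $\mathcal K$ with $c(V)=0$ is a limit of such points, and it lies in the image by compactness of the sublevel sets. Thus we have a generating lift, and Proposition 4.1(a) gives (a).

*Proof of (b).* Suppose that $U$ is analytic at $0$, and use Proposition 4.1(b) in the construction. Then $\hat U$ and $\hat S=\beta\hat U^{-1}$ are meromorphic at $0$. The first is bounded near $0$ by compactness of the sublevel sets. The second is bounded because

$$\hat U(1)\bullet\hat S(\nu)=N\beta(\nu)+1-\nu.$$

Hence both are analytic at $0$. The point $\hat U(0)$ is optimal, and (12) gives $\hat c(\hat V)=\hat V\bullet\hat S(0)$ on $\hat{\mathcal H}$.

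We conclude by a known argument (cf. [6]). Differentiating $\hat U\hat S=\beta I$ at $0$ shows that a common null vector $v$ of $\hat U(0)$ and $\hat S(0)$ satisfies $\beta'(0)|v|^2=0$. Therefore $\hat U(0)+\hat S(0)\succ0$.

Conversely, let a generating lift be strictly complementary, with dual matrix $\hat S^*$. This matrix is nonzero because $\hat c$ is not constant. By Proposition 2.1, the central path $\hat U_\beta$ is analytic at $0$, and $\hat U_\beta\succeq\epsilon\beta I$ for some $\epsilon>0$ and all small $\beta$. Thus $\mu=\hat U_\beta\bullet\hat S^*$ is an analytic function of $\beta$ with a simple zero at $0$. Inverting it shows that $U(\mu)=\Pi\hat U_\beta$ is analytic at $\mu=0$. ■

The next statement combines Theorem 4.1 with the invariance of strict complementarity under representations without auxiliary variables, which is due to Chua and Tunçel [4].

**Corollary 4.1** *Let (Q) satisfy Assumption 2.1 and be strictly complementary. If a lift generates a curve that is not analytic at $0$, then $\Pi$ is not injective on $\hat{\mathcal K}$. In particular, redundant matrix inequalities alone cannot generate the curve.*

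*Proof.* By strict feasibility, the cone of linear forms on the direction space of $\mathcal H$ that are minimized over $\mathcal K$ at $U^*$ is the linear image of the face $\{S\succeq0:S\bullet U^*=0\}$. Linear maps carry relative interiors onto relative interiors. So (Q) is strictly complementary exactly when the linear part of $c$ lies in the relative interior of this cone for some $U^*$. This property is preserved by affine bijections of feasible sets. An injective $\Pi$ would therefore make the lift strictly complementary, contrary to Theorem 4.1(b). ■

When the problem is not prescribed, only a growth condition remains.

**Corollary 4.2** *A map $\varphi:(0,\infty)\to\mathbb R^k$ is an affine image of the central path of some strictly feasible pair of semidefinite programs, with $\mu$ as the barrier parameter, if and only if $\varphi$ is Nash and $\mathcal O(1+\mu)$ on $(0,\infty)$.*

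*Proof.* A central path is Nash and satisfies $X(\mu)\bullet S(1)+S(\mu)\bullet X(1)=n(1+\mu)$. This proves necessity.

Conversely, for large $M$ the block

$$X=M(1+\mu)I+\mathrm{diag}(0,\varphi_1,\dots,\varphi_k)$$

is moderate, and $\varphi$ is a linear image of it. Take $Z$ from Proposition 4.1(a) and put $\hat U=\mu\oplus X\oplus Z$, of order $N$. Every $\hat V$ in the affine hull of this curve satisfies

$$\hat V\bullet\hat U(\nu)^{-1}=N+(\ell+1)(\hat V_{11}-\nu)/\nu.$$

Minimize $(\ell+1)\hat V_{11}$ over the positive semidefinite matrices in this affine hull. By (2), $\hat U(\nu)$ is the central point with barrier parameter $\nu$, and $\nu\hat U(\nu)^{-1}$ is a positive definite dual slack. ■

### 4.4 Barrier problems for the weighted paths

The *gap problem* of (P) and (D) is to minimize $c=X\bullet S/\mathrm{tr}\,W$ over all matrices $X\oplus S$ with $X$ and $S$ feasible.

**Theorem 4.2** *Let (P) and (D) be strictly feasible, let $j\in\{1,2,3\}$, and suppose that the weighted path (1) is well defined.*

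*(a) There are a lift of the gap problem and a constant $\ell>0$ such that, for every $\mu>0$,*

$$X(\mu)\oplus S(\mu)=\Pi\Big(\operatorname*{argmin}_{\hat V\in\hat{\mathcal H},\ \hat V\succ0}\big[\,\ell\,\hat c(\hat V)-\mu\log\det\hat V\,\big]\Big).$$

*(b) The path is generated by a strictly complementary lift if and only if it extends analytically to $\mu=0$.*

*(c) If (P) and (D) have a strictly complementary solution and the path is not analytic at $0$, then no generating lift has $\Pi$ injective on its feasible set.*

*Proof.* For any two solutions $(X,S)$ and $(X^0,S^0)$ of the linear constraints,

$$X\bullet S+X^0\bullet S^0=X\bullet S^0+S\bullet X^0.\tag{13}$$

With $(X^0,S^0)$ strictly feasible, this shows that $c$ is affine and has compact sublevel sets. Its minimum is $0$ by strong duality. The curve $U(\mu)=X(\mu)\oplus S(\mu)$ satisfies $c(U(\mu))=\mu$, so Assumption 2.1 holds. The curve is analytic by hypothesis, and it is semialgebraic because (1) is a semialgebraic system.

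Let $\lambda=\lambda_{\min}(W)$. All eigenvalues of $X(\mu)S(\mu)$ are at least $\lambda\mu$. For $j=2,3$ this holds because the product is similar to $\mu W$. For $j=1$ it follows from $v^TX(\mu)S(\mu)v=\mu v^TWv$, applied to real eigenvectors $v$. Consequently,

$$S(\mu)\succeq\lambda\mu X(\mu)^{-1},\qquad X(\mu)\succeq\lambda\mu S(\mu)^{-1}.$$

If $V=X\oplus S$ is feasible and $c(V)=\mu$, then (13) gives

$$V\bullet U(\mu)^{-1}\le\frac{X\bullet S(\mu)+S\bullet X(\mu)}{\lambda\mu}=\frac{2\,\mathrm{tr}\,W}{\lambda}.$$

Thus (11) holds, and Theorem 4.1 yields (a) and (b).

If $(X^*,S^*)$ is strictly complementary, then by (13) the matrices $X^*\oplus S^*$ and $(S^*\oplus X^*)/\mathrm{tr}\,W$ make the gap problem strictly complementary. Corollary 4.1 gives (c). ■

Known analyticity results now become statements about lifts. Suppose that, in the given coordinates, (P) and (D) have optimal solutions $X_B\oplus0$ and $0\oplus S_N$ of complementary block sizes, with $X_B,S_N\succ0$. Let $W_V$ be the off-diagonal block of $W$ in this partition, and let $W$ be in one of the classes listed in Section 1.

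- AHO paths are analytic at $0$ [9, 12]. Each is therefore generated by a strictly complementary lift.
- A Cholesky path is analytic at $0$ exactly when $W_V=0$ [14, Proposition 4.1]. It is therefore generated by a strictly complementary lift if and only if $W_V=0$.
- If $W_V\ne0$, neither the square root path [8] nor the Cholesky path is analytic at $0$. Every lift generating either path needs auxiliary variables and fails strict complementarity.

For square root paths we do not use the sufficiency of $W_V=0$ stated in [14], because the normalized system in its proof still contains $\sqrt\mu$.

## 5 Conclusion

Well-defined feasible weighted paths of strictly feasible problems do solve ordinary logarithmic barrier problems, once auxiliary variables are allowed. The block diagonality condition of [14] for Cholesky paths decides whether such a problem can be strictly complementary.

For the infeasible paths of [14] we obtain a weaker statement. Under the assumptions of that paper they are Nash and bounded on an interval $(0,\mu_0)$. After the substitution $\mu=\mu_0\nu/(1+\nu)$, Corollary 4.2 shows that each is an affine image of an ordinary feasible central path. Here we do not claim that the larger problem is a lift of the original one.

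The lifts constructed in this paper depend on the weight and on all the problem data. We have no bound on their order, and we claim no improvement in the complexity of interior-point methods. The smallest order of a lift generating a given weighted path remains to be determined.

## References

[1] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257 (2023).

[2] S. Burgdorf, C. Scheiderer, and M. Schweighofer, *Pure states, nonnegative polynomials and sums of squares*, Commentarii Mathematici Helvetici **87** (2012), 113–140.

[3] C. B. Chua, *A new notion of weighted centers for semidefinite programming*, SIAM Journal on Optimization **16** (2006), 1092–1109.

[4] C. B. Chua and L. Tunçel, *Invariance and efficiency of convex representations*, Mathematical Programming **111** (2008), 113–140.

[5] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky, *The central path visits all the vertices of the Klee–Minty cube*, Optimization Methods and Software **21** (2006), 851–865.

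[6] D. Goldfarb and K. Scheinberg, *Interior point trajectories in semidefinite programming*, SIAM Journal on Optimization **8** (1998), 871–886.

[7] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European Journal of Operational Research **143** (2002), 311–324.

[8] Z. Lu and R. D. C. Monteiro, *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM Journal on Optimization **15** (2004), 348–374.

[9] Z. Lu and R. D. C. Monteiro, *Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming*, Optimization Methods and Software **22** (2007), 849–870.

[10] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080 (2026).

[11] R. D. C. Monteiro and P. R. Zanjácomo, *General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems*, Mathematics of Operations Research **25** (2000), 381–399.

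[12] M. Preiss and J. Stoer, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Mathematical Programming **99** (2004), 499–520.

[13] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Mathematische Annalen **289** (1991), 203–206.

[14] M. Trnovská and M. Halická, *Limiting behavior and analyticity of weighted central paths in semidefinite programming*, preprint, Comenius University, Bratislava, December 2007.
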